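\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{Instance-Optimal Memory-Regret Trade-Off for Single-Pass Streaming Stochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, instance by instance, how memory affects regret when $n$ stochastic arms arrive in a single pass and only $m$ of them can be stored. Earlier bounds are polynomial in the horizon $T$, and are tight only on specially built families. We introduce the \emph{streaming gap} $\Gamma_i$ of an arm, which depends on the memory and the arrival order and is at most the usual gap $\Delta_i$. Among algorithms that find the best arm whenever it leads by $\eps$, the optimal regret on \emph{each} such instance is
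\[
\Theta\Big(\sum_i \frac{\Delta_i\log T}{(\Gamma_i+\eps)^2}\Big)
\]
once $T$ is large in terms of $n$. The constants are absolute, and one algorithm attains the bound on all these instances. Consequently, a nearly minimax-optimal algorithm has logarithmic regret on every fixed instance with a unique best arm, unless $m$ arms tie for the lead in a prefix of the stream.

We also determine the Bayes regret for Gaussian rewards under every continuous positive prior density. With two memory slots it is $\Theta(T^{1/3})$. With three it is an explicit constant times $\log^2T$. With four it equals the optimum for unlimited memory, including the leading constant.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a player makes $T$ pulls among $n$ arms with unknown means $\nu=(\mu_1,\dots,\mu_n)\in[0,1]^n$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, and let $T_i$ count the pulls of arm $i$. The regret is $R(\nu)=\sum_i\Delta_i\E_\nu[T_i]$.

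The classical problem is understood at three levels. The minimax regret is $\Theta(\sqrt{nT})$. On each fixed instance, the optimal regret of a consistent algorithm is $\Theta(\sum_{\Delta_i>0}\log T/\Delta_i)$, by Lai and Robbins~\cite{LR85}. On average over a smooth prior, it is an explicit constant times $\log^2T$, by Lai~\cite{Lai87}.

In the single-pass streaming model, the arms arrive in the order $1,\dots,n$, at most $m$ are stored, and a discarded arm is lost. The first level is settled here: the minimax regret is $\Theta((n-m)n^{-2/3}T^{2/3})$ for large $T$~\cite{Wan23,HYZ25}. Ye, Zhang and Zhao~\cite{YZZ25} asked how memory affects the gap-dependent regret. For each constant $\alpha\ge1$ they found the best coefficient in a bound proportional to $\sum_{\Delta_i>0}\Delta_i^{1-2\alpha}$. For $m<\frac23n$ it is of order $(T/m)^{1/(\alpha+1)}$.

Their lower bound says that every algorithm pays this much on \emph{some} instance. It leaves open what a given instance costs, which instances force polynomial regret, and how much memory a typical instance needs. We answer these questions by proving streaming counterparts of the theorems of Lai--Robbins and Lai.

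\subsection{Our results}

Rank the arms by mean, breaking ties in any fixed way, and let $M_k=\max_{i\le k}\mu_i$.

\begin{definition}
The \emph{deadline} $k_i$ of arm $i$ is the first $k\ge i$ such that at least $m-1$ of the first $k$ arms rank above it. If there is no such $k$, then $k_i=n$. For $\eps>0$, the \emph{streaming gaps} and the complexity of $\nu$ are
\[
\Gamma_i=M_{k_i}-\mu_i,\qquad \Psi_m(\nu)=\sum_{i=1}^n\frac{\Delta_i}{(\Gamma_i+\eps)^2}.
\]
\end{definition}

A player who always keeps the best arms must give up arm $i$ at its deadline, and can compare it only with arms that have arrived by then. We have $0\le\Gamma_i\le\Delta_i$, with $\Gamma_i=\Delta_i$ when $m=n$.

As in~\cite{LR85}, a lower bound for a single instance must exclude algorithms that simply guess the answer. An instance is \emph{$\eps$-separated} if one mean exceeds all others by at least $\eps$. An algorithm is \emph{$(\eps,\delta)$-consistent} if, on every $\eps$-separated instance, it makes at most $\delta T$ suboptimal pulls in expectation. Any algorithm with worst-case regret $W$ is $(\eps,W/(\eps T))$-consistent for all $\eps$.

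\begin{theorem}\label{thm:main}
Let $2\le m\le n$, let $T$ be sufficiently large in terms of $n$ only, let $T^{-2/5}\le\eps\le1$, and put $\delta=T^{-1/10}$.
\begin{enumerate}
\item There is an $(\eps,\delta)$-consistent algorithm with memory $m$ whose regret is $O(\Psi_m(\nu)\log T)$ on every $\eps$-separated instance, and $O(n\eps^{-2}\log T)+\eps T$ on every instance.
\item Every $(\eps,\delta)$-consistent algorithm with memory $m$ has regret $\Omega(\Psi_m(\nu)\log T)$ on every $\eps$-separated instance with $\mu_*\le1-\eps$.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

The instance may depend on $T$, and the algorithm in the lower bound may be designed for it. Applying the theorem to every order gives a tight bound for every gap vector in the worst-order setting of~\cite{YZZ25}.

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:main}, let the sorted gaps be $0=\Delta_{(1)}<\eps\le\Delta_{(2)}\le\dots\le\Delta_{(n)}$, let $\mu_*\le1-\eps$, and put $\Delta_{(j)}=0$ for $j\le0$. The optimal regret under the worst arrival order is
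\[
\Theta\Big(\sum_{j=2}^n\frac{\Delta_{(j)}\log T}{(\Delta_{(j)}-\Delta_{(j-m+1)}+\eps)^2}\Big).
\]
For equally spaced means with spacing $\sigma\ge\eps$, this is $\Theta((n^2/m^2+\log m)\,\sigma^{-1}\log T)$. Averaged over a random order, the optimal regret for these means is $\Theta(\sigma^{-1}\log n\log T)$ for every $m\ge2$.
\end{corollary}

We can also say exactly where polynomial regret comes from.

\begin{corollary}\label{cor:dich}
Fix $m$, $\beta\in(2/3,1)$, and an instance with a unique best arm and $\mu_*<1$. Consider algorithms with worst-case regret at most $T^\beta$, and let $T\to\infty$. If no prefix of the stream has $m$ arms tied for its largest mean, the optimal regret on the instance is $\Theta_\beta(\sum_{\Delta_i>0}\Delta_i\Gamma_i^{-2}\log T)$. Otherwise it is $T^{2-2\beta+o(1)}$.
\end{corollary}

Our second theorem needs no consistency assumption. For a prior density $\pi$ on $[0,1]^n$, let $B_m(T)$ be the infimum of $\int R(\nu)\pi(\nu)\,d\nu$ over all algorithms with memory $m$. The prior may correlate the arms and favor any arrival order.

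\begin{theorem}\label{thm:bayes}
Fix $n\ge4$ and a continuous positive density $\pi$ on $[0,1]^n$, and let rewards be Gaussian with unit variance. As $T\to\infty$,
\[
B_m(T)=\begin{cases}
\Theta(T^{1/3}),& m=2,\\
(c_2+c_3+o(1))\log^2T,& m=3,\\
(c_2+o(1))\log^2T,& 4\le m\le n,
\end{cases}
\]
where $c_2,c_3>0$ are given in~\eqref{eq:constants}. For the uniform prior, $c_2=\frac n2$ and $c_3=\frac{2(n-2)(n-3)}{n-1}$.
\end{theorem}

Here $c_2$ is Lai's constant for unlimited memory, and our algorithm does not use $\pi$. In the worst case, $n-1$ slots are polynomially worse than $n$. On average, four slots are as good as $n$, while three lose a factor that tends to $5$ with $n$ under the uniform prior. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Regret of single-pass streaming MAB for large $T$}\label{tab}
\begin{tabular}{llll}
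 & Regret & Memory & Tight on\\\hline
\cite{Wan23,HYZ25} & $(n-m)n^{-2/3}T^{2/3}$ & $2\le m<n$ & a hard family\\
\cite{YZZ25}, $\alpha=1$ & $\sqrt{T/m}\,\sum_i1/\Delta_i$ & $m<\frac23n$ & a hard family\\
\cite{YZZ25}, $\alpha=1$ & $(n-m)n^{-3/2}\sqrt T\,\sum_i1/\Delta_i$ & $\frac23n\le m<n$ & a hard family\\\hline
Theorem~\ref{thm:main} & $\sum_i\Delta_i(\Gamma_i+\eps)^{-2}\log T$ & $2\le m\le n$ & each separated instance\\
Theorem~\ref{thm:bayes} & $T^{1/3}$ & $m=2$ & each smooth prior\\
Theorem~\ref{thm:bayes} & $\log^2T$, exact constant & $3\le m\le n$ & each smooth prior\\\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} uses a horizon with $\log T\ge m$. We also treat shorter horizons. With the same memory, the factor $\log T$ becomes $\log T+m$ (Theorem~\ref{thm:small}), and the term $m$ is unavoidable (Proposition~\ref{prop:m}). It disappears if the memory is doubled (Theorem~\ref{thm:large}). We do not determine the exact constant on an individual instance, or the constant for $m=2$ in Theorem~\ref{thm:bayes}.

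\subsection{Related work}

Liau et al.~\cite{LSPY18} obtained nearly classical gap-dependent regret with constant memory and many passes. Single-pass minimax regret was studied in~\cite{MPK21,Wan23}, and the dependence on the number of passes in~\cite{AKP22,LZWL23,HYZ25}. Gap-dependent bounds for few passes appear in~\cite{AKP22,LZWL23,YZZ25}. The last of these is the closest to our work. It derives its lower bound from best arm retention~\cite{CHZ24}. Recent work treats sliding windows~\cite{BWWZ26} and joint limits on memory and batches~\cite{HLZH26}.

Near ties followed by a much better arm drive the hard instances of~\cite{Wan23,YZZ25}, and the impossibility results of Assadi and Wang~\cite{AW22} for single-pass best arm identification. Streaming gaps measure this obstruction on an arbitrary instance.

We borrow several ideas: elimination algorithms~\cite{EMM06}, a protected ``king'' arm~\cite{AW20}, and searching at low confidence before verifying at high confidence~\cite{Kar16}. The ratio in Theorem~\ref{thm:large} is the one Sleator and Tarjan~\cite{ST85} found for paging. Our changes of measure follow~\cite{LR85,Lai87}; see~\cite{DK19} for problems with several correct answers. The exponent $1/3$ for two slots reflects the scaling of Chernoff's sequential test for the sign of a normal mean~\cite{Che61}.

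\section{Preliminaries}

\paragraph{Streaming stochastic MAB.}
The player knows $n,m,T$ and may randomize. Between pulls it may discard stored arms and read new ones. Reading an arm requires a free slot, and only stored arms can be pulled. Let $\tau_k$ be the moment just before an arm with index above $k$ first enters the memory. If this never happens, $\tau_k$ is the end of the game, when all arms count as discarded. In either case at most $m-1$ of the first $k$ arms remain at $\tau_k$.

Our algorithms keep $O(1)$ numbers per stored arm. Our lower bounds allow the player to remember the whole history.

Rewards are $N(\mu_i,1)$. The upper bounds use only that rewards are $1$-subgaussian, so they cover Bernoulli arms. We often use that the difference of two empirical means, each of $s$ samples, exceeds its expectation by $z\ge0$ with probability at most $e^{-sz^2/4}$. Throughout, $T\ge\max\{n,16\}$ and $1/T\le\eps\le1$. Logarithms are natural, and $\log^+=\max\{\log,0\}$. The \emph{spread} of a set of arms is its largest mean minus its smallest.

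\paragraph{Standard tools.}
We use the following three facts. The last two are proved in Appendix~\ref{app}.

\begin{lemma}[Median elimination~\cite{EMM06}]\label{lem:me}
Given $m$ arms and $a,p\in(0,1/2)$, one can use $O(ma^{-2}\log(1/p))$ pulls to return an arm that is within $a$ of the best with probability at least $1-p$. By symmetry, the same holds for the worst arm.
\end{lemma}

The original statement is for bounded rewards, but its proof uses only the tail bound above.

By UCB we mean the following variant of Lai's rule~\cite{Lai87}. Pull each stored arm once. Then always pull an arm maximizing $\hat\mu+\sqrt{2\xi(s)/s}$, where $s$ is its number of pulls and $\xi(s)=\log(T/s)+2\log\log T$.

\begin{lemma}\label{lem:ucb}
Let $0<\eta\le1/16$. In at most $T$ rounds of UCB, an arm that is $\Delta>0$ below the best stored arm is pulled at most
\[
\frac{(2+O(\eta))\log^+(T\Delta^2)+O(\eta^{-2}\log\log T)}{\Delta^2}
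\]
times in expectation. In particular, it is pulled $O(\Delta^{-2}\log T)$ times.
\end{lemma}

\begin{lemma}\label{lem:com}
Let $\nu,\nu'$ be instances, and let $\cE$ be an event determined by the history up to a stopping time $\tau$. Let $A_t$ be the arm pulled in round $t$, and suppose that $\sum_{t\le\tau}(\mu_{A_t}-\mu'_{A_t})^2\le v$ on $\cE$. Then, for all $s>0$,
\[
\Pr\nolimits_\nu[\cE]\le e^{v/2+s}\Pr\nolimits_{\nu'}[\cE]+e^{-s^2/(2v)}.
\]
\end{lemma}

\paragraph{Windows.}
The definition of $\Psi_m$ refers to one particular order of discards. To compare it with arbitrary algorithms, we rewrite it as a measure of congestion. A \emph{window} is a pair of reals $x\le y<\mu_*$. Let $k(y)$ be the number of arms before the first arm of mean greater than $y$, and set
\[
U(x,y)=\{i\le k(y):\mu_i\ge x\},\qquad \omega(x,y)=\frac{\mu_*-y}{(y-x+\eps)^4}.
\]
At least $|U(x,y)|-m+1$ arms of $U(x,y)$ must be discarded before anything better than $y$ is read. Integrating over all windows, define
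\[
\Phi_m=\iint\omega\cdot(|U|-m+1)_+\,dx\,dy,\qquad H=\sum_{\Delta_i>0}\frac1{\Delta_i}.
\]

\begin{lemma}\label{lem:window}
For every instance and every $m\ge2$, we have $6\Phi_m\le\Psi_m\le48\Phi_m+16H$.
\end{lemma}

\begin{proof}
Fix a window, and note that $k(y)<n$. We have $\mu_i+\Gamma_i\le y$ exactly when $k_i\le k(y)$. This means that $i$ is one of the first $k(y)$ arms but is not among their top $m-1$. Since $U(x,y)$ is a top segment of these arms,
\[
(|U(x,y)|-m+1)_+=\#\{i:\ x\le\mu_i,\ \mu_i+\Gamma_i\le y\}.
\]
Integrating over $x$ and writing $y=\mu_i+s$ gives
\[
\Phi_m=\sum_i\int_{\Gamma_i}^{\Delta_i}\frac{\Delta_i-s}{3(s+\eps)^3}\,ds.
\]
Put $g=\Gamma_i+\eps$. The $i$-th integral is at most $\Delta_i/(6g^2)$. If $g\le\Delta_i/4$, the range $\Gamma_i\le s\le\Gamma_i+g$ contributes at least $\Delta_i/(48g^2)$. If $g>\Delta_i/4>0$, then $\Delta_i/g^2\le16/\Delta_i$.
\end{proof}

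\section{Instance-Wise Regret Upper Bounds}

Both algorithms have two phases. In the \emph{screening phase} we read arms, and discard one whenever the memory is full and the stream has not ended. In the \emph{exploitation phase} we run UCB on the stored arms with fresh samples. Play stops whenever round $T$ is reached. The algorithms differ only in how they choose a discard.

One stored arm is the \emph{king}; initially it is arm $1$. A discard is \emph{safe} in either of two cases:
\begin{itemize}
\item the discarded arm is no better than an arm that stays, and that arm takes the crown if the discarded arm held it;
\item the discarded arm is not the king, and its mean is at most $\mu_{\rm king}+\eps/2$.
\end{itemize}

\begin{lemma}\label{lem:king}
If $k$ arms have been read and all discards were safe, some stored arm has mean at least $M_k-\eps/2$.
\end{lemma}

\begin{proof}
Let $V$ be the maximum of $\mu_{\rm king}+\eps/2$ and the largest stored mean. Neither reading an arm nor a safe discard decreases $V$. Hence $V\ge M_k$.
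\end{proof}

In Theorems~\ref{thm:small} and~\ref{thm:large}, all discards will be safe with probability $1-O(1/T)$, so failures cost $O(1)$. After a safe screening, Lemmas~\ref{lem:king} and~\ref{lem:ucb} show that an arm with $\Delta_i\ge\eps$ gets $O(\Delta_i^{-2}\log T)$ further pulls. The other arms cost at most $\eps T$ in total, and cost nothing on a separated instance. On such an instance $\Gamma_i+\eps\le2\Delta_i$ for each suboptimal arm, so $1\le H\le4\Psi_m$. Thus exploitation and failures cost $O(\Psi_m\log T)$, and it remains to analyze screening.

\subsection{Small memory case}

Sampling all stored arms at high confidence can waste a factor of $m$, since only one arm has to leave. Algorithm~\ref{alg:small} finds a promising pair at constant confidence and verifies only that pair. Its parameters are $\eta\le1/16$ and a function $\lambda(\cdot)\ge\rho$, where $\rho=4\eta^{-2}\log(4/\eta)$.

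\begin{algorithm}[ht]
\caption{Discarding by search and verification (each step uses fresh samples)}\label{alg:small}
\begin{algorithmic}[1]
\For{each level $\gamma=1,\frac12,\frac14,\dots$ with $\gamma\ge\eps$}
\State Find a nearly best arm $u$ and a nearly worst arm $w$ (Lemma~\ref{lem:me}, $a=\eta\gamma/2$, $p=\eta/4$).
\State Pull each $\lceil\rho/\gamma^2\rceil$ times, and let $\hat b=\hat\mu_u-\hat\mu_w$ (so $\hat b=0$ if $u=w$).
\If{$\hat b\ge\gamma$}\Comment{The test}
\State Put $z=(1-2\eta)\hat b$, and pull $u$ and $w$ each $\lceil4\lambda(\gamma)/z^2\rceil$ times.
\State If $\hat\mu_u-\hat\mu_w\ge z$, discard $w$, crown $u$ if $w$ was king, and \textbf{return}.
\EndIf
\EndFor
\State Pull the king and any other arm $u$ each $\lceil64\lambda(\eps)/\eps^2\rceil$ times.\Comment{The duel}
\State If $\hat\mu_u-\hat\mu_{\rm king}>\eps/4$, discard the king and crown $u$. Otherwise discard $u$.
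\end{algorithmic}
\end{algorithm}

Let $b$ be the spread of the stored arms. We call lines 2 and 3 the \emph{search}. It uses $O_\eta(m/\gamma^2)$ pulls, and a test uses $O(\lambda(\gamma)/\gamma^2)$. A search is \emph{accurate} if
\[
\mu_u-\mu_w\ge b-\eta\gamma\quad\text{and}\quad|\hat b-(\mu_u-\mu_w)|\le\eta\gamma.
\]
In that case $|\hat b-b|\le2\eta\gamma$. We regard the duel as one more level, with $\eps/2\le\gamma<\eps$.

\begin{lemma}\label{lem:levels}
Given the past, a search is accurate with probability at least $1-\eta$, and a test after an accurate search discards $w$ with probability at least $1-\eta$. The probability $p_\gamma$ of reaching level $\gamma$ satisfies
\[
p_\gamma\le\min\{1,(4\gamma/b)^3\},\qquad\text{and hence}\qquad\sum_\gamma p_\gamma\gamma^{-2}=O\big((b+\eps)^{-2}\big).
\]
\end{lemma}

\begin{proof}
A search is inaccurate with probability at most $\eta/2+2e^{-\rho\eta^2/4}=\eta$. If it is accurate and $\hat b\ge\gamma$, then $\mu_u-\mu_w\ge(1-\eta)\hat b\ge(1+\eta)z$. The test then fails with probability at most $e^{-\eta^2\lambda(\gamma)}\le\eta$.

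If $\gamma\le b/2$, an accurate search has $\hat b\ge\gamma$. So the call continues past such a level with probability at most $2\eta\le1/8$. At least $\log_2(b/\gamma)-2$ such levels precede level $\gamma$, which bounds $p_\gamma$. The last estimate follows by summing geometric series.
\end{proof}

\begin{theorem}\label{thm:small}
Use Algorithm~\ref{alg:small} with $\eta=1/16$ and $\lambda\equiv\rho+4\log T$. On every $\eps$-separated instance, the regret is $O((\log T+m)\Psi_m)$. On every instance, screening uses $O(n(\log T+m)/\eps^2)$ pulls.
\end{theorem}

\begin{proof}
A test or duel makes an unsafe discard with probability at most $e^{-\lambda}\le T^{-4}$, and there are $O(n\log T)$ of them. The bound on the number of pulls follows by summing over all levels.

Consider the call made after reading arm $k$, where $m\le k<n$, and condition on a past with only safe discards. Let $i$ be the arm with deadline $k$. It is the lowest-ranked among arm $k$ and the top $m-1$ earlier arms. Our memory holds arm $k$ and some $m-1$ earlier arms, so its smallest mean is $\mu_i-t$ for some $t\ge0$.

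Put $g=\Gamma_i+\eps$. Lemma~\ref{lem:king} gives $b+\eps\ge(g+t)/2$. Each pull costs at most $\Delta_i+t$. By Lemma~\ref{lem:levels}, the expected regret of the call is $O(\log T+m)$ times
\[
\frac{\Delta_i+t}{(g+t)^2}\le\frac{\Delta_i}{g^2}+\frac1g\le\frac{3\Delta_i}{g^2},
\]
where we used $g\le2\Delta_i$. Different calls correspond to different arms $i$, so summing proves the theorem.
\end{proof}

\subsection{Large memory case}

When $m$ is much larger than $\log T$, it is better to reuse samples between discards. Give an arm with $s$ pulls the interval centered at its empirical mean with radius $\sqrt{8\log T/s}$. An unpulled arm has infinite radius.

\begin{algorithm}[ht]
\caption{Discarding by lazy elimination (samples are kept between calls)}\label{alg:large}
\begin{algorithmic}[1]
\Loop
\State If the interval of $w$ lies below that of $u$, discard $w$, crown $u$ if $w$ was king, and \textbf{return}.
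\State If all radii are at most $\eps/8$, discard any arm other than the king and \textbf{return}.
\State Pull a stored arm of largest radius.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:large}
With Algorithm~\ref{alg:large} and memory $m$, the regret on every $\eps$-separated instance is
\[
O\Big(\min_{2\le h\le m}\frac{m}{m-h+1}\,\Psi_h\log T\Big).
\]
On every instance, screening pulls each arm $O(\eps^{-2}\log T)$ times.
\end{theorem}

\begin{proof}
The last claim holds because only arms of radius above $\eps/8$ are pulled. With probability at least $1-2nT^{-3}$, all intervals always contain their means. We work on this event. When line 3 discards, the intervals intersect pairwise and the spread is at most $\eps/2$. So all discards are safe.

Fix $h$. Arms pulled only once during screening cost at most $H$ in total. For any other suboptimal arm $i$, let $r>\eps/8$ be its radius just before its last screening pull, and let $k$ be the number of arms read by then. Its screening regret is $O(\Delta_ir^{-2}\log T)$. Arms with $r\ge\Delta_i/18$ therefore cost $O(H\log T)$ in total.

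Suppose that $r<\Delta_i/18$. At the time of that pull, all radii are at most $r$ and the intervals intersect pairwise, so the spread is at most $4r$. By Lemma~\ref{lem:king}, all $m$ stored means lie in $[M_k-8r,M_k]$. Consider the square of windows
\[
M_k-9r\le x\le M_k-8r,\qquad M_k\le y\le M_k+r.
\]
On this square, $i\in U(x,y)$, $|U(x,y)|\ge m$ and $\omega\ge(\Delta_i/2)/(18r)^4$. Its area is $r^2$. Hence the sum of $\Delta_i/r^2$ over these arms is at most a constant times
\[
\iint\omega\,|U|\,\ind{|U|\ge m}\le\frac{m}{m-h+1}\iint\omega\,(|U|-h+1)_+=\frac{m}{m-h+1}\Phi_h .
\]
Lemma~\ref{lem:window} and $H\le4\Psi_h$ complete the proof.
\end{proof}

This algorithm also recovers the small-memory bound of~\cite{YZZ25} up to a logarithmic factor. On the event above, it loses a unique best arm only if $m-1$ other arms have gaps at most $\eps/2$. In that case $\eps T\le\frac{\eps^{2\alpha}T}{m-1}\sum_{\Delta_i>0}\Delta_i^{1-2\alpha}$. Choosing $\eps^{2\alpha+2}=m/T$ gives regret $O((T/m)^{1/(\alpha+1)}\log T\sum_{\Delta_i>0}\Delta_i^{1-2\alpha})$.

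\section{Instance-Wise Regret Lower Bounds}

We prove a bound that allows any consistency level. The case $h=m$ gives Theorem~\ref{thm:main}, and for $h=2m$ a constant $\delta$ suffices.

\begin{theorem}\label{thm:lb}
Let $h\ge m$, $\delta\le\big(\frac{h-m+1}{6h}\big)^4$ and $\log(1/\delta)\le\eps^2T$. Every $(\eps,\delta)$-consistent algorithm with memory $m$ satisfies
\[
R(\nu)\ge\tfrac1{352}\,\Psi_h(\nu)\log(1/\delta)
\]
on every $\eps$-separated instance $\nu$ with $\mu_*\le1-\eps$.
\end{theorem}

With a smaller constant, this also holds for Bernoulli instances with means in $[\frac14,\frac34-\eps]$; see Appendix~\ref{app}.

\subsection{The construction of the alternative instances}

Fix the algorithm and $\nu$. Put $L=\frac12\log(1/\delta)$ and $p=3\delta^{1/4}\le\frac{h-m+1}{2h}$. An arm that leaves early must have been pulled often, because it might have been the best arm of a stream with a different ending.

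\begin{lemma}\label{lem:cheap}
Under $\nu$, each of the following events has probability at most $p$.
\begin{enumerate}
\item For a window $(x,y)$ and $i\in U(x,y)$: arm $i$ is not stored at $\tau_{k(y)}$, and $T_i<L/(y-x+\eps)^2$.
\item For a suboptimal arm $i$: $T_i<L/(\Delta_i+\eps)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first event, let $k=k(y)$. Obtain $\nu'$ by raising $\mu_i$ to $M_k+\eps$ and setting all means after position $k$ to $M_k$. Since $M_k<\mu_*$ and $\nu$ is separated, $M_k+\eps\le1$. The event is determined at $\tau_k$. Until then, the only modified arm that can be pulled is $i$, and its mean has moved by at most $y-x+\eps$.

For the second event, obtain $\nu'$ by raising $\mu_i$ to $\mu_*+\eps$, and stop at the end of the game.

In both cases $\nu'$ is $\eps$-separated with best arm $i$, and the event implies $T_i<L/\eps^2\le T/2$. By consistency, its probability under $\nu'$ is at most $2\delta$. Lemma~\ref{lem:com} with $v=s=L$ bounds its probability under $\nu$ by $2\delta e^{3L/2}+e^{-L/2}=p$.
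\end{proof}

\subsection{The proof of the lower bounds}

The same pulls can serve many windows at many scales. The weight $\omega$ is chosen so that adding up all windows loses only a constant.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Say that arm $i$ \emph{pays} for a window if $i\in U(x,y)$ and $T_i\ge L/(y-x+\eps)^2$. Consider a window with $|U|\ge h$. At least $|U|-m+1$ of its arms are gone at $\tau_{k(y)}$. By Lemma~\ref{lem:cheap}, the expected number of paying arms is at least
\[
|U|-m+1-p|U|\ge\tfrac12(|U|-m+1)\ge\tfrac12(|U|-h+1).
\]
The first step uses $p\le\frac{h-m+1}{2h}\le\frac{|U|-m+1}{2|U|}$.

Now fix an outcome and an arm $i$. A window for which it pays has $x\le\mu_i\le y$, so $\mu_*-y\le\Delta_i$. It also has $u:=y-x+\eps\ge\sqrt{L/T_i}$. For given $u$, the values of $x$ form an interval of length at most $u$. The total weight of these windows is thus at most
\[
\Delta_i\int_{\sqrt{L/T_i}}^\infty u\cdot u^{-4}\,du=\frac{\Delta_iT_i}{2L}.
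\]
Summing over $i$ and taking expectations gives $R(\nu)\ge L\Phi_h$.

The second part of Lemma~\ref{lem:cheap} gives $\E[T_i]\ge L/(8\Delta_i^2)$ for each suboptimal arm, so $R(\nu)\ge LH/8$. By Lemma~\ref{lem:window}, $\Psi_h\le176R(\nu)/L$.
\end{proof}

The term $m$ in Theorem~\ref{thm:small} is the cost of searching for an arm to discard. It cannot be removed.

\begin{proposition}\label{prop:m}
Let $n=m+1$, $\eps\le\frac1{2m}$, $\delta\le(6m)^{-4}$ and $\log(1/\delta)\le\eps^2T$. Every $(\eps,\delta)$-consistent algorithm with memory $m$ has $R(\nu)\ge m\Psi_m(\nu)/128$ on some $\eps$-separated instance.
\end{proposition}

\begin{proof}
Let $\nu_0=(\frac12,\dots,\frac12,\frac34)$, and apply Lemma~\ref{lem:cheap} with $x=y=\frac12$. With probability at least $1-mp\ge\frac12$, at least $L/\eps^2\ge m^2$ rounds pass before $\tau_m$. Some arm $i\le m$ has at most $m$ expected pulls in the first $m^2$ rounds. Obtain $\nu$ by lowering its mean by $1/(2\sqrt m)$.

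The KL divergence between the two laws of the first $m^2$ rounds is at most $1/8$. By Pinsker's inequality, under $\nu$ these rounds all avoid the best arm with probability at least $1/4$. So $R(\nu)\ge m^2/16$. Arm $i$ contributes at most $4m$ to $\Psi_m(\nu)$, and each other suboptimal arm at most $4$. Hence $\Psi_m(\nu)\le8m$.
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $T$ we have $m\le\log T$. Theorem~\ref{thm:small} and the discussion after Lemma~\ref{lem:king} give both regret bounds. On separated instances, the expected number of suboptimal pulls is $O(nT^{4/5}\log T)\le\delta T$. The lower bound is Theorem~\ref{thm:lb} with $h=m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
By its deadline, the arm of rank $j$ has met an arm of rank at most $\max\{1,j-m+1\}$. So its streaming gap is at least $\Delta_{(j)}-\Delta_{(j-m+1)}$. Equality holds for all $j$ when the arms arrive from worst to best. This proves the formula, and the first example follows by substitution.

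For the random order, $\Psi_m\ge H/4$ gives the lower bound. Since $\Psi_m\le\Psi_2$, take $m=2$ for the upper bound. Let $\Gamma$ be the streaming gap of the arm of rank $j$, and let $r\le j/2$ be a positive integer. If $\Gamma\le r\sigma$, then this arm and one of the $r$ arms just above it both precede the top $j-1-r$ arms. This has probability at most $2r/(j-r)^2\le8r/j^2$. Summation by parts gives $\E[\Gamma^{-2}]=O((j\sigma)^{-2})$, so $\E[\Psi_2]=O(\sigma^{-1}\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Some suboptimal arm has $\Gamma_i=0$ exactly when $m$ arms tie for the lead in a prefix. For the upper bounds, use Theorem~\ref{thm:small} with $\eps=T^{\beta-1}/2$. Its worst-case regret is at most $T^\beta$ for large $T$, because $2-2\beta<\beta$.

For the lower bounds, an algorithm in the class is $(\eps,\delta)$-consistent whenever $\eps\delta=T^{\beta-1}$. Apply Theorem~\ref{thm:lb} with $h=m$. Take $\eps=\delta$ in the first case and $\delta=(6m)^{-4}$ in the second.
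\end{proof}

\section{Bayes Regret}

In this section $n$ and $\pi$ are fixed, and hidden constants may depend on them. Terms $o(\cdot)$ refer to $T\to\infty$ with $\eta\le1/16$ fixed. We let $\eta\to0$ afterwards.

For a set $Q$ of $q$ arms, let $x_Q$ be its largest mean, $b_Q$ its spread, and $\max Q$ its last position. Under Lebesgue measure, $b_Q$ has density $O(b^{q-2})$. A discard among $m$ arms costs about $b^{-2}$ pulls, and $\int_0^1b^{m-4}\,db$ converges exactly when $m\ge4$. This explains the threshold in Theorem~\ref{thm:bayes}.

Let $I_Q[f]$ be the integral of $f$ over the instances in which all arms of $Q$ have a common mean $x$, with respect to $dx\prod_{j\notin Q}d\mu_j$. The constants are
\begin{equation}\label{eq:constants}
c_2=\sum_{|Q|=2}I_Q\big[\pi\,\ind{x_Q=\mu_*}\big],\qquad
c_3=8\sum_{|Q|=3}I_Q\big[\pi\,(\mu_*-x_Q)\,\ind{x_Q=M_{\max Q}}\big].
\end{equation}
For the uniform prior, $c_2=\binom n2\int_0^1x^{n-2}dx=n/2$. Each of the $\binom{k-1}2$ triples with $\max Q=k$ has integral
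\[
\int_0^1x^{k-3}\int_x^1(1-y^{n-k})\,dy\,dx=\frac{n-k}{(k-1)(k-2)(n-1)},
\]
which gives the stated value of $c_3$.

The following calculation is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:int}
Let $q=|Q|\in\{2,3\}$ and $K_Q=\log^+(Tb_Q^q)/b_Q^{q-1}$. If $f$ is bounded, measurable, and continuous at almost every point of the set $\{b_Q=0\}$, then
\[
\int fK_Q\,d\nu=\Big(\frac{q-1}2I_Q[f]+o(1)\Big)\log^2T.
\]
\end{lemma}

\subsection{The upper bounds}

We use at most four slots, so assume $m\le4$. Screen with Algorithm~\ref{alg:small}, now with
\[
\eps=T^{-1/3},\qquad\lambda(\gamma)=\rho+\log(T\gamma^3).
\]
The \emph{loss} of a call is the amount by which it decreases the largest stored mean.

\begin{lemma}\label{lem:sharp}
A call on arms of spread $b$ has expected loss $O(T^{-1}(b+\eps)^{-2})$, which is $O(\eps)$. Its expected number of pulls is at most
\[
(8+O(\eta))\frac{\log^+(Tb^3)}{b^2}+O_\eta\big((b+\eps)^{-2}\big).
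\]
\end{lemma}

\begin{proof}
At level $\gamma$, condition on $u$ and $w$. A loss requires $D=\mu_w-\mu_u>0$, and is then at most $D$. The test is run with probability at most $e^{-D^2/(4\gamma^2)}$, and then discards $w$ with probability at most $e^{-\lambda(\gamma)}\le1/(T\gamma^3)$. Since $De^{-D^2/(4\gamma^2)}\le\gamma$, the expected loss is at most $1/(T\gamma^2)$. The duel discards an arm that is $D\ge\eps/2$ better than its opponent with probability at most $e^{-4D^2/\eps^2}$. Its expected loss is therefore at most $\eps=1/(T\eps^2)$. Lemma~\ref{lem:levels} now gives the first claim.

The same lemma bounds the pulls in searches and in the duel by $O_\eta((b+\eps)^{-2})$. Call a test \emph{regular} if it follows an accurate search and discards $w$. There is at most one regular test. It has $\eps\le\gamma\le2b$ and $z\ge\frac{1-2\eta}{1+2\eta}b$, so its $2\lceil4\lambda(\gamma)/z^2\rceil$ pulls satisfy the stated bound.

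A level that is reached has an irregular test with probability at most $2\eta$. These tests use $O(\eta)\sum_\gamma p_\gamma\lambda(\gamma)/\gamma^2$ pulls in expectation. We have
\[
\lambda(\gamma)\le\rho+\log^+(Tb^3)+3\log^+\big(\gamma/\max\{b,\eps\}\big).
\]
So, by the bound on $p_\gamma$, they use $O(\eta)(\rho+\log^+(Tb^3))/(b+\eps)^2$ pulls.
\end{proof}

After $k$ arms have been read, the largest stored mean is below $M_k$ by at most the sum of the losses so far. By Markov's inequality, uniformly over instances,
\begin{equation}\label{eq:deficit}
\Pr[\text{the largest stored mean is less than }M_k-\eta]=O(\eps/\eta)=o(1).
\end{equation}
The regret is at most the sum of three terms: the screening regret, $T$ times the total loss, and the regret of UCB against the best stored arm.

\paragraph{Exploitation.}
By Lemma~\ref{lem:ucb} and~\eqref{eq:deficit}, the third term is at most
\[
\sum_{|Q|=2}\big(\ind{\mu_*-x_Q\le\eta}+o(1)\big)\Big((2+O(\eta))K_Q+\min\Big\{Tb_Q,\frac{O_\eta(\log\log T)}{b_Q}\Big\}\Big).
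\]
The minimum integrates to $O_\eta(\log T\log\log T)$. By Lemma~\ref{lem:int}, the prior average of this bound, divided by $\log^2T$, tends to $c_2$ as $T\to\infty$ and then $\eta\to0$.

\paragraph{Screening and losses.}
A set $Q$ of $m$ arms can be the memory only in the call after arm $\max Q$. By Lemma~\ref{lem:sharp} and~\eqref{eq:deficit}, the first two terms total at most
\[
\sum_{|Q|=m}\Big((8+O(\eta))(f_Q+o(1))\frac{\log^+(Tb_Q^3)}{b_Q^2}+O_\eta\big((b_Q+\eps)^{-2}\big)\Big),
\]
where $f_Q=(\mu_*-x_Q+b_Q)\,\ind{M_{\max Q}-x_Q\le\eta}$. Average this over the prior.
\begin{itemize}
\item For $m=4$, the density of $b_Q$ is $O(b^2)$, and the average is $O_\eta(\log T)$.
\item For $m=3$, the last summand averages to $O_\eta(\log T)$. By Lemma~\ref{lem:int}, the average of the rest, divided by $\log^2T$, tends to $c_3$.
\item For $m=2$, fix $\eta=1/16$. The substitution $b=\eps t$ shows that the average is $O(1/\eps)=O(T^{1/3})$.
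\end{itemize}
This proves the upper bounds in Theorem~\ref{thm:bayes}.

\subsection{The lower bounds}

Fix any algorithm. Since $\pi$ is bounded below, $\int R\,d\nu$ is at most a constant times its Bayes regret.

Write $x=x_Q$ and $b=b_Q$. Call $Q$ a \emph{cluster} of $\nu$ if $0<b\le\eta$, $2\eta\le x\le1-2\eta$, and every arm outside $Q$ has its mean at distance more than $2\eta$ from $x$. Distinct clusters are disjoint, so the regrets incurred on their arms add up. We use two kinds of clusters.

\begin{itemize}
\item A \emph{leading pair} has $|Q|=2$ and $x=\mu_*$. Let $d$ be its lower arm, and obtain $\nu^d$ by raising $\mu_d$ to $x+\eta b$. Put $\zeta=(1+\eta)b$ and $N=T_d$.
\item A \emph{blocking cluster} has $|Q|=m$ and $x=M_k<\mu_*$, where $k=\max Q$. Let $c=x-b/2$. For each $d\in Q$, define $\nu^d$ by
\[
\mu^d_j=c+\eta(\mu_j-c)+2\eta b\,\ind{j=d}\quad(j\in Q),\qquad\mu^d_j=\eta\mu_j\quad(j>k),
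\]
leaving the other means unchanged. Put $\zeta=(\frac12+2\eta)b$, and let $N$ count the pulls of $Q$ before $\tau_k$.
\end{itemize}

In both cases $\nu^d\in[0,1]^n$, each mean in $Q$ moves by at most $\zeta$, and $d$ leads $\nu^d$ by at least $\eta b$. For each ordering of the means in $Q$, the map $\nu\mapsto\nu^d$ is linear and invertible. This is clear for a pair. For a blocking cluster, the difference between the formerly highest and lowest means becomes $3\eta b$, $\eta b$ or $-\eta b$, according to the rank of $d$. This determines $b$, then all differences within $Q$, and then $c$. Consequently, integrating over the instances that have $Q$ as such a cluster,
\begin{equation}\label{eq:jac}
\int R(\nu^d)\,d\nu\le O_\eta(1)\int_{[0,1]^n} R\,d\nu .
\end{equation}

Given $v$ with $v/\zeta^2\le T/2$, let $\cE=\{N<v/\zeta^2\}$. For a leading pair, put $\cE_d=\cE$. For a bl(ocking) cluster, let $\cE_d$ be the event that $\cE$ holds and $d$ is not stored at $\tau_k$. These events cover $\cE$, because only $m-1$ arms remain at $\tau_k$. On $\cE_d$, the best arm of $\nu^d$ gets at most $T/2$ pulls, so $\Pr_{\nu^d}[\cE_d]\le2R(\nu^d)/(\eta bT)$. Lemma~\ref{lem:com} yields
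\begin{equation}\label{eq:few}
\Pr\nolimits_\nu[\cE]\le\sum_d\Big(e^{v/2+s}\,\frac{2R(\nu^d)}{\eta bT}+e^{-s^2/(2v)}\Big).
\end{equation}

\paragraph{Case 1: $m\ge3$.}
We may assume that the Bayes regret is at most $\log^3T$. Use all leading pairs and, if $m=3$, all blocking clusters. Put $q=|Q|$ and $\ell=\log(Tb^q)$. Keep only the instances with $\ell\ge\sqrt{\log T}$; the others contribute $O(\log T)$ to $\int K_Q$.

Choose $v=2(1-\eta)\ell$ and $s=\eta\ell/2$. Then $v/\zeta^2\le8T\ell e^{-\ell}\le T/2$ for large $T$. Multiplying~\eqref{eq:few} by $K_Q=\ell/b^{q-1}$ gives
\[
K_Q\Pr\nolimits_\nu[\cE]\le\sum_d\Big(\frac2\eta\,\ell e^{-\eta\ell/2}R(\nu^d)+K_Qe^{-\eta^2\ell/16}\Big).
\]
By~\eqref{eq:jac} and $\ell\ge\sqrt{\log T}$, the right side integrates to $o(\log^2T)$.

Outside $\cE$, the regret on a leading pair is at least $bv/\zeta^2=(2-O(\eta))K_Q$. On a blocking triple it is at least $(\mu_*-x)v/\zeta^2=(8-O(\eta))(\mu_*-x)K_Q$. Sum over the clusters and apply Lemma~\ref{lem:int}. As $\eta\to0$, the cluster conditions exclude only a vanishing part of each integral in~\eqref{eq:constants}. Hence $\liminf B_m(T)/\log^2T$ is at least $c_2$ for every $m\ge3$, and at least $c_2+c_3$ for $m=3$.

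\paragraph{Case 2: $m=2$.}
Fix $\eta=1/16$. The instances in which $\{1,2\}$ is a blocking cluster with $T^{-1/3}\le b\le2T^{-1/3}$ have measure $\Omega(T^{-1/3})$. For such an instance, take $v=1$ and $s=2$.

If $\Pr_\nu[\cE]\le1/2$, then $R(\nu)\ge\eta/\zeta^2=\Omega(T^{2/3})$. Otherwise, since $2e^{-2}<1/2$, inequality~\eqref{eq:few} gives $\sum_dR(\nu^d)=\Omega(bT)=\Omega(T^{2/3})$. Integrating $R(\nu)+\sum_dR(\nu^d)$ and using~\eqref{eq:jac} gives $B_2(T)=\Omega(T^{1/3})$. This completes the proof of Theorem~\ref{thm:bayes}.\qed

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Let $\mu$ be the best stored mean, and let $S_s$ be $s\mu$ minus the sum of that arm's first $s$ rewards. Its index falls to $\mu-\eta\Delta$ only if $S_s\ge\sqrt{2s\xi(s)}+s\eta\Delta$ for some $s\le T$. The right side increases with $s$.

Cover $[1,T]$ by $O(\log^2T)$ blocks $[a,(1+\theta)a]$, where $\theta=1/\log T$. Note that $\theta\xi(a)\le3$. By the subgaussian maximal inequality, the probability for one block is at most
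\[
\exp\Big(-\frac{\xi(a)+a\eta^2\Delta^2/2}{1+\theta}\Big)\le\frac{e^3a\,e^{-a\eta^2\Delta^2/4}}{T\log^2T}=O\Big(\frac1{T\eta^2\Delta^2\log^2T}\Big).
\]
So this event accounts for $O(\eta^{-2}\Delta^{-2})$ expected pulls.

Outside it, the given arm is pulled again only when its index exceeds $\mu-\eta\Delta$. Put
\[
s_0=\frac{2\log^+(T\Delta^2)+4\log\log T}{(1-2\eta)^2\Delta^2}\ge\Delta^{-2}.
\]
After $s\ge s_0$ pulls its bonus is at most $(1-2\eta)\Delta$. Another pull then requires its empirical mean to be too high by $\eta\Delta$. These events have total probability at most $\sum_{s\ge1}e^{-s\eta^2\Delta^2/2}\le2\eta^{-2}\Delta^{-2}$. The expected number of pulls is thus at most $s_0+1+O(\eta^{-2}\Delta^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:com}]
Let $V_t=\sum_{j\le t}(\mu_{A_j}-\mu'_{A_j})^2$. The log-likelihood ratio of $\nu$ to $\nu'$ after $t$ pulls is $V_t/2+Z_t$, where $\exp(\theta Z_t-\theta^2V_t/2)$ is a martingale under $\nu$ for every $\theta$. Taking $\theta=s/v$ gives $\Pr_\nu[Z_\tau>s,\ V_\tau\le v]\le e^{-s^2/(2v)}$. On the rest of $\cE$, the likelihood ratio is at most $e^{v/2+s}$.
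\end{proof}

For Bernoulli means $\mu,\mu'\in[\frac14,\frac34]$, the log-likelihood ratio of one pull has mean at most $4(\mu-\mu')^2$ and lies in an interval of length at most $\frac{16}3|\mu-\mu'|$. By Hoeffding's lemma, the same proof works with $8V_t$ in place of $V_t$. Dividing the pull thresholds in Lemma~\ref{lem:cheap} by $8$ gives the Bernoulli version of Theorem~\ref{thm:lb}.

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Extend $f$ by zero outside the cube. There are $q(q-1)$ choices of the highest and lowest arms of $Q$. For each choice, use the coordinates $x_Q$, $b=b_Q$ and, if $q=3$, the relative position in $[0,1]$ of the middle mean. The Jacobian is $b^{q-2}$, so
\[
\int fK_Q\,d\nu=q(q-1)\int_{T^{-1/q}}^1\bar f(b)\log(Tb^q)\,\frac{db}b .
\]
Here $\bar f(b)$ is the integral of $f$ over the other coordinates, averaged over the choices. It is bounded, and by dominated convergence it tends to $I_Q[f]$ as $b\to0$. For any fixed $b_0>0$, the range $b\ge b_0$ contributes $O(\log T)$. Finally, $\int_{T^{-1/q}}^1\log(Tb^q)\,db/b=\log^2T/(2q)$.
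\end{proof}

\end{document}
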